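# THE PRODUCT-LIMIT ESTIMATOR FOR TRUNCATED AND STRONGLY MIXING OBSERVATIONS: SHARP CONDITIONS AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lynden-Bell estimator of a continuous lifetime distribution $F$ under random left-truncation by a continuous distribution $G$ whose support starts no later than that of $F$. The observed pairs form a stationary $\alpha$-mixing sequence with coefficients of a prescribed order. For arbitrary $F$, $G$ and mixing rate, we give a necessary and sufficient condition for the estimator to be consistent for all such sequences. In contrast to the independent case, the condition can fail, even under geometric mixing. We also determine the local minimax rate, in probability, for estimating $F$ at a fixed interior point. The Lynden-Bell estimator attains it exactly when the consistency condition holds, and a modification that uses the mixing rate always attains it. The rate is $n^{-1/2}$ if and only if a weighted form of Woodroofe's integral is finite, and the estimator is then asymptotically normal. Consequences for wavelet density estimation are given.

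*Keywords:* Product-limit estimator; truncated data; $\alpha$-mixing; minimax rate; asymptotic normality; wavelet density estimator.

*AMS Subject Classification:* 62G05, 62G20, 62N02, 60G10

## 1. Introduction

In astronomy, epidemiology and reliability, a lifetime $X$ is often recorded only if it is at least as large as a truncation time $T$. The distribution function (df) $F$ of $X$ is then estimated by the product-limit (PL) estimator of Lynden-Bell [7], on which kernel and wavelet density estimators are built. For independent observations, two theorems of Woodroofe [14] describe its behaviour. If $F$ and the df $G$ of $T$ are continuous and the model is identifiable, the PL estimator is uniformly consistent. If also
$$\int dF/G<\infty, \tag{1.1}$$
it is asymptotically normal at the rate $n^{-1/2}$. Woodroofe discussed slower rates when (1.1) fails as well. For further developments see Keiding and Gill [5], Chen et al. [2] and Stute and Wang [12].

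For an $\alpha$-mixing observed sample, the PL estimator was studied by Sun and Zhou [13]. Cai and Liang [1] used their bounds to expand the mean integrated squared error (MISE) of a nonlinear wavelet density estimator under geometric mixing. Other work, such as Ould-Saïd et al. [8], assumes fast polynomial mixing and that $G$ is positive at the left endpoint of $F$. This last assumption removes the main difficulty of the model. Short lifetimes are rarely observed, yet their total mass enters every value of the PL estimator. We know of no earlier result that determines what becomes of Woodroofe's two theorems under mixing without it.

Throughout, $F$ and $G$ are continuous dfs on $[0,\infty)$ with $a_G\le a_F$, where $a_L=\inf\{x:L(x)>0\}$. Then $\gamma=\int G\,dF>0$. The observed pairs $(X_i,T_i)$, $i\ge1$, are stationary with marginal law
$$H(dx,dt)=\gamma^{-1}I(t\le x)F(dx)G(dt).$$
Their mixing coefficient $\alpha(k)$ is the supremum of $|P(D\cap D')-P(D)P(D')|$ over all $j$, all events $D$ determined by the pairs with $i\le j$, and all events $D'$ determined by those with $i\ge j+k$.

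We find the exact counterparts of both theorems, and the best possible pointwise rate, with no regularity assumption on $F$, $G$ or the mixing rate. For illustration, let $\alpha(k)=O(k^{-\nu})$ and $F\asymp G^\kappa$ near $a_F=a_G$, with $\nu,\kappa>0$. The results then read as follows.

| Range | Local minimax rate | PL estimator |
|---|---|---|
| $\nu\kappa\le1$ | $n^{-\nu\kappa/((1+\nu)(1+\kappa))}$ | inconsistent for some sequence |
| $\nu\kappa>1$, $(\nu-1)(\kappa-1)<2$ | $n^{-\nu\kappa/((1+\nu)(1+\kappa))}$ | attains the rate |
| $(\nu-1)(\kappa-1)=2$ | $(\log n/n)^{1/2}$ | attains the rate |
| $(\nu-1)(\kappa-1)>2$ | $n^{-1/2}$ | asymptotically normal |

The inconsistency is caused by a *hole*, that is, an early lifetime whose risk set contains nothing else. For independent data, holes are asymptotically negligible; see Strzalkowska-Kominiak and Stute [11]. Our remedy is related to that of Lai and Ying [6], who discard small risk sets. The proofs use Rio's covariance inequality [9], and a random sign device from his book [10]. The unfavourable sequences are moving minima in the spirit of Deheuvels [3]. Their run lengths are chosen as in the counterexample to the central limit theorem of Doukhan et al. [4].

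Section 2 introduces the estimators and the rate. The results are stated in Sec. 3 and proved in Sec. 4. Auxiliary lemmas are in the Appendix.

## 2. Notation and Estimators

The marginal dfs of $H$ are $F^*(x)=\gamma^{-1}\int_0^xG\,dF$ and $G^*(x)=\gamma^{-1}\int_0^x(1-F)\,dG$. Put
$$C=G^*-F^*=\gamma^{-1}G(1-F),\qquad \Lambda(x)=\int_0^x\frac{dF^*}{C}=-\log(1-F(x)).$$
Write $Hh=\int h\,dH$ and $H_nh=n^{-1}\sum_{i\le n}h(X_i,T_i)$. Let $F_n^*$ and $G_n^*$ be the empirical dfs and $C_n(x)=G_n^*(x)-F_n^*(x-)$. Thus $nC_n(x)$ counts the indices with $T_i\le x\le X_i$.

Fix a mixing rate $1=\alpha_0\ge\alpha_1\ge\cdots\ge0$ with $\alpha_k\to0$. For $A\ge1$, let $\mathcal M_A(F,G)$ be the set of laws of stationary sequences with marginal $H$ and $\alpha(k)\le A\alpha_k$ for all $k\ge1$. Let $\mathcal M(F,G)=\bigcup_A\mathcal M_A(F,G)$. Define
$$w(u)=\#\{k\ge0:\alpha_k>u\},\qquad \ell_n=\min\{\ell\ge1:\alpha_\ell\le\ell/n\},\qquad u_n=\ell_n/n .$$
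Then $u_n\to0$. Since $\alpha_{\ell_n}\le u_n$ and $\alpha_{\ell_n-1}>u_n/2$,
$$w(u)\le\ell_n\quad(u\ge u_n),\qquad w(u)\ge\ell_n\quad(u\le u_n/2). \tag{2.1}$$
Informally, an event of probability $u_n$ may occur only in runs of length $\ell_n$, and so be missing from a sample of size $n$.

The PL estimator and its modification are
$$F_n(x)=1-\prod_{X_i\le x}\Big(1-\frac1{nC_n(X_i)}\Big),\qquad \tilde F_n(x)=1-\prod_{X_i\le x}\Big(1-\frac1{\max\{nC_n(X_i),\ell_n\}}\Big).$$

Let $F^{*-1}(u)=\inf\{x:F^*(x)\ge u\}$, $x_n=F^{*-1}(u_n)$ and $Q(u)=1/G(F^{*-1}(u))$. The function $Q$ is nonincreasing, and $\int_0^{F^*(x)}Q=F(x)/\gamma$. Set
$$s_n=\int_0^{u_n}Q=\frac{F(x_n)}\gamma,\qquad r_n=s_n+\Big(\frac1n\int_{u_n}^1wQ^2\Big)^{1/2}=\frac{F(x_n)}\gamma+\Big(\frac1{n\gamma}\int_{x_n}^\infty\frac{w(F^*)}{G}\,dF\Big)^{1/2}.$$
We have $u_nQ(u_n)\le s_n$, and (2.1) gives $n^{-1}\int_{u_n}^1wQ^2\le s_n/\gamma$. Hence $r_n\le2/\gamma$ and $r_n\to0$.

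## 3. Main Results

Two conditions on $F$, $G$ and the mixing rate will be used.

**(B1)** For every $K>0$, $\ n\int I(G\le Ku_n)\,G\,dF\to0$.

**(B2)** $\int w(F^*)\,G^{-1}\,dF<\infty$; equivalently, $\int_0^1wQ^2<\infty$. Here $G^{-1}=1/G$.

**Remark 3.1.** For independent data, $w\equiv1$ and $u_n=1/n$. Then (B1) always holds and (B2) is (1.1). If $G(a_F)>0$, then (B1) holds and (B2) reduces to $\sum\alpha_k<\infty$.

### 3.1. Rate of convergence and consistency

Let $\mathcal N_A$ be the set of pairs $(F',P)$, where $F'$ is a df with $1/4\le dF'/dF\le4$ and $P\in\mathcal M_A(F',G)$. The rate $r_n$ below is computed from $(F,G)$.

**Theorem 3.1.** *Let $0<F(b)<1$ and $A\ge2$. Then*
$$\lim_{M\to\infty}\limsup_{n}\ \sup_{(F',P)\in\mathcal N_A}P\big(|\tilde F_n(b)-F'(b)|>Mr_n\big)=0. \tag{3.1}$$
*Conversely, there is $c>0$ such that*
$$\liminf_n\ \inf_{\hat\theta_n}\ \sup_{(F',P)\in\mathcal N_A}P\big(|\hat\theta_n-F'(b)|\ge cr_n\big)\ge\tfrac14, \tag{3.2}$$
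*where the infimum is over all estimators based on the first $n$ pairs.*

**Theorem 3.2.** *The following are equivalent.*

*(a) Condition (B1) holds.*

*(b) $\sup_x|F_n(x)-F(x)|\to0$ in probability for every sequence in $\mathcal M(F,G)$.*

*(c) Relation (3.1) holds with $F_n$ in place of $\tilde F_n$, for all $b$ and $A$ as in Theorem 3.1.*

*If (B1) fails, some sequence in $\mathcal M(F,G)$ satisfies $\limsup_nP(F_n(x)=1)>0$ for every $x>a_F$. If $F$ has a bounded density, the pairs $(X_1,X_j)$, $j\ge2$, of this sequence have uniformly bounded densities.*

Over a mixing class, the PL estimator is therefore either rate optimal or inconsistent.

### 3.2. Asymptotic normality

Define
$$\psi_b(x,t)=\frac{I(x\le b)}{C(x)}-\int_0^b\frac{I(t\le z<x)}{C(z)}\,d\Lambda(z).$$

**Theorem 3.3.** *Suppose that (B2) holds. Then (B1) holds. Moreover, for every sequence in $\mathcal M(F,G)$ and every $b$ with $0<F(b)<1$,*
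$$F_n(b)-F(b)=(1-F(b))H_n\psi_b+o_P(n^{-1/2}),\qquad \sqrt n\,(F_n(b)-F(b))\to_dN(0,\sigma_b^2),$$
*where $\sigma_b^2=(1-F(b))^2\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\psi_b(X_1,T_1),\psi_b(X_{1+|k|},T_{1+|k|})\big)\ge0$.*

*If (B2) fails, then $\sqrt n\,r_n\to\infty$. Hence no estimator of $F(b)$ has the rate $n^{-1/2}$ uniformly over $\mathcal N_2$.*

Ould-Saïd et al. [8, Remark 3.2] explain that mixing is imposed on the observed sample because they do not know whether it is inherited from the original one. If the truncation times are independent, the original sequence can be treated directly, and Woodroofe's conditions are enough.

**Theorem 3.4.** *Let the lifetimes before truncation be stationary, with df $F$ and summable mixing coefficients. Let the truncation times be i.i.d. with df $G$ and independent of the lifetimes. Let $F^{(N)}$ be the PL estimator based on those of the first $N$ pairs that are observed. Then $\sup_x|F^{(N)}(x)-F(x)|\to0$ in probability. If (1.1) holds and $0<F(b)<1$, then $\sqrt N(F^{(N)}(b)-F(b))$ has a centred normal limit.*

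### 3.3. Examples and wavelet density estimation

**Corollary 3.1.** *(i) If $\alpha_k=0$ for some $k$, then (B1) holds for all $F$ and $G$. Otherwise, for every $F$ there is a $G$ with the same support endpoints for which (B1) fails.*

*(ii) If $\alpha_k=k^{-\nu}$ for $k\ge1$, and $F\asymp G^\kappa$ near $a_F=a_G$, the table in Sec. 1 holds.*

**Corollary 3.2.** *Let $F$ have a bounded density $f$, and let $0<F(a)<F(b)<1$.*

*(i) If (B1) fails, the nonlinear wavelet estimator of $f$ on $[a,b]$ in Ref. 1 has an MISE that does not tend to zero for the sequence in Theorem 3.2.*

*(ii) The lower bound (3.2) also holds for estimating the density in the $L_2[a,b]$ norm. This remains true if $\mathcal N_A$ is restricted to densities proportional to $f$ on $[a,b]$.*

**Remark 3.2.** Take $\alpha_k=2^{-k}$, a smooth $f$, and $G$ as in Corollary 3.1(i). The sequence in Theorem 3.2 then satisfies the geometric mixing and joint density assumptions of Ref. 1. So the MISE expansion in Theorem 3.1 of that paper cannot hold under its support conditions alone. The example has $a_G=a_F$ and says nothing against the case $a_G<a_F$.

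**Remark 3.3.** Our rates and limit laws are pointwise. The estimator $\tilde F_n$ requires a bound on the mixing rate, while $F_n$ does not. The sequences used for (3.2) may have tied lifetimes, so we do not claim (3.2) under an additional joint density assumption.

## 4. Proof of Main Results

We write $\lesssim$ for inequality up to a constant factor. In the upper bounds, the constant depends only on $A$ and on positive lower bounds for $\gamma$ and $1-F(b)$.

**Proof of Theorem 3.1.** We first treat a sequence in $\mathcal M_A(F,G)$. For $v\ge u_n$ put
$$e_n(v)=u_n+\Big(\frac1n\int_{u_n}^{v\wedge1}w\Big)^{1/2}\le2\sqrt{u_nv}.$$
Since $H\{G(t)\le g\}\le g/\gamma$, Lemma A.3 gives
$$E|(H_n-H)h|\lesssim r_n\qquad\text{if }|h(x,t)|\le1/G(x), \tag{4.1}$$
$$E|(H_n-H)h|\lesssim e_n(g/\gamma)\qquad\text{if }|h(x,t)|\le I(G(t)\le g),\quad u_n\le g\le1. \tag{4.2}$$

Let $K$ exceed a sufficiently large constant, and let $n$ be so large that $G(b)\ge2Ku_n$. Put $g_k=2^{-k}G(b)$, and let $k_n$ be the largest $k$ with $g_k\ge Ku_n$. Choose points
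$$b=z_0>z_1>\cdots>z_{k_n}=:y\qquad\text{with }G(z_k)=g_k.$$
Then $Ku_n\le G(y)<2Ku_n$. For $0\le k<k_n$, set $Z_k=(z_{k+1},z_k]$ and $\eta_k=e_n(g_k/\gamma)/g_k$. Write $\eta(x)=\eta_k$ for $x\in Z_k$. We have
$$\eta_k\lesssim(u_n/g_k)^{1/2},\qquad \sum_k\eta_k^{1/4}\lesssim K^{-1/8}. \tag{4.3}$$
In particular, $\eta\le1$ for large $K$.

**Lemma 4.1.** *For $x\in(y,b]$ with $x\ge x_n$,*
$$\eta(x)\le r_n+\Big(\frac{w(F^*(x))}{n\gamma G(x)}\Big)^{1/2}. \tag{4.4}$$
*Consequently $\int_y^b\eta\,dF\lesssim r_n$.*

*Proof.* Let $x\in Z_k$. For $u\le F^*(x)$ we have $1/g_k\le1/G(x)\le Q(u)$. Hence $u_n/g_k\le s_n$. Splitting the integral at $F^*(x)$ gives
$$g_k^{-2}\int_{u_n}^{(g_k/\gamma)\wedge1}w\le\int_{u_n}^1wQ^2+\frac{w(F^*(x))}{\gamma G(x)},$$
which proves (4.4). Integrate (4.4) over $x\ge x_n$ and use the Cauchy–Schwarz inequality. The range $x<x_n$ contributes at most $F(x_n)\le r_n$. □

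Let $J_k=\lceil\eta_k^{-3/2}\rceil$. Cut $Z_k$ into at most $2J_k$ intervals, on each of which $G$ increases by at most $g_k/J_k$ and $F$ by at most $1/J_k$. List all these cells in increasing order as $\Delta_j=(t_{j-1},t_j]$. For $x\in\Delta_j$,
$$G_n^*(t_{j-1})-F_n^*(t_j)\le C_n(x)\le G_n^*(t_j)-F_n^*(t_{j-1}). \tag{4.5}$$
To treat both bounds together, let $(p_j,q_j)$ be either $(t_{j-1},t_j)$ for all $j$, or $(t_j,t_{j-1})$ for all $j$. Define
$$\varphi_j(x,t)=I(t\le p_j)-I(x\le q_j),\qquad c_j=H\varphi_j.$$

Let $x\in\Delta_j\subset Z_k$. Then
$$|c_j-C(x)|\le G^*(\Delta_j)+F^*(\Delta_j)\le\frac{2g_k}{\gamma J_k},\qquad C(x)\ge\frac{g_k(1-F(b))}{2\gamma}.$$
Therefore
$$|c_j/C(x)-1|\lesssim\eta_k^{3/2}, \tag{4.6}$$
and the left side is at most $1/2$ for large $K$. Put
$$\lambda_j=\frac{F^*(\Delta_j)}{c_j},\qquad d_j=\frac{(F_n^*-F^*)(\Delta_j)}{c_j},\qquad \varepsilon_j=\frac{(H_n-H)\varphi_j}{c_j}.$$
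Let $\|d\|$ and $\|\varepsilon\|$ denote Euclidean norms.

**Lemma 4.2.** *We have*
$$E\Big|\sum d_j\Big|+E\|d\|+E\sum\lambda_j|\varepsilon_j|\lesssim r_n,\qquad E\|\varepsilon\|\lesssim K^{-1/8}.$$

*Proof.* For any signs $\sigma_j=\pm1$,
$$\Big|\sum_j\sigma_jI(x\in\Delta_j)/c_j\Big|\lesssim1/G(x).$$
Thus (4.1) gives $E|\sum\sigma_jd_j|\lesssim r_n$. Averaging over independent fair signs and using Khintchine's inequality gives $E\|d\|\lesssim r_n$.

If $\Delta_j\subset Z_k$, then $|\varphi_j|\le I(G(t)\le g_k)$ $H$-a.e. Hence $E|\varepsilon_j|\lesssim\eta_k$ by (4.2). Since $\lambda_j\lesssim F(\Delta_j)$, Lemma 4.1 yields $E\sum\lambda_j|\varepsilon_j|\lesssim r_n$.

Now fix $k$, and restrict all sums to the cells in $Z_k$. The points $p_j$ and $q_j$ increase with $j$, so $H$-a.e.
$$\Big|\sum_j\sigma_j\varphi_j/c_j\Big|\le2M_\sigma I(G(t)\le g_k),\qquad M_\sigma=\max_i\Big|\sum_{j\ge i}\sigma_j/c_j\Big|.$$
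For fair signs, Doob's inequality gives $EM_\sigma\lesssim\sqrt{J_k}/g_k$. By Khintchine's inequality and (4.2),
$$E\Big(\sum_j\varepsilon_j^2\Big)^{1/2}\lesssim\sqrt{J_k}\,\eta_k\lesssim\eta_k^{1/4}.$$
Summing over $k$ and using (4.3) completes the proof. □

Let $\Omega_n$ be the event that $\|\varepsilon\|\le1/2$ for both choices of $(p_j,q_j)$. Then $P(\Omega_n^c)\lesssim K^{-1/8}$. On $\Omega_n$, for large $K$, (4.5) and (4.6) give
$$C_n(x)\ge C(x)/4\ge u_n\qquad(y<x\le b). \tag{4.7}$$

**Lemma 4.3.** *We have $E\{|\tilde F_n(b)-F(b)|\,I_{\Omega_n}\}\lesssim K^2r_n$.*

*Proof.* Put $\tilde\Lambda_n(x)=\int_{[0,x]}dF_n^*/(C_n\vee u_n)$. Since $F^*(y)\le2Ku_n/\gamma$ and $Q$ is nonincreasing, $F(y)\le2Ks_n$. Moreover,
$$E\tilde\Lambda_n(y)\le F^*(y)/u_n\le2KF(y)/\gamma.$$
Hence
$$E\tilde\Lambda_n(y)+\Lambda(y)\lesssim K^2s_n. \tag{4.8}$$

On $\Omega_n$, by (4.5) and (4.7), the increment $\tilde\Lambda_n(b)-\tilde\Lambda_n(y)$ lies between the two values of
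$$\sum_j\frac{\lambda_j+d_j}{1+\varepsilon_j}=\sum_j\lambda_j+\sum_j(d_j-\lambda_j\varepsilon_j)+R,\qquad R=\sum_j\frac{\lambda_j\varepsilon_j^2-d_j\varepsilon_j}{1+\varepsilon_j}. \tag{4.9}$$
On the same event,
$$|R|\le2\|\varepsilon\|\Big(\sum\lambda_j|\varepsilon_j|+\|d\|\Big). \tag{4.10}$$
By (4.6),
$$\Big|\sum\lambda_j-\Lambda(b)+\Lambda(y)\Big|\lesssim\int_y^b\eta^{3/2}\,dF. \tag{4.11}$$
Lemmas 4.1 and 4.2 now give $E\{|\tilde\Lambda_n(b)-\Lambda(b)|I_{\Omega_n}\}\lesssim K^2r_n$.

For numbers $v_i\in[0,1]$ we have $|\prod(1-v_i)-e^{-\sum v_i}|\le\sum v_i^2$. Apply this with $v_i=1/\max\{nC_n(X_i),\ell_n\}$, for the indices with $X_i\le b$. The terms with $X_i\le y$ contribute at most $\tilde\Lambda_n(y)$. For the others, (4.7) gives $v_i\lesssim1\wedge(nG(X_i))^{-1}$ on $\Omega_n$. Their expected contribution is therefore at most a constant times
$$\int_0^1\min(Q,Q^2/n)\le s_n+r_n^2.$$
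Consequently
$$E\big\{|1-\tilde F_n(b)-e^{-\tilde\Lambda_n(b)}|\,I_{\Omega_n}\big\}\lesssim K^2s_n+r_n^2. \tag{4.12}$$
The lemma follows because $r_n\lesssim1$. □

We have shown that
$$P(|\tilde F_n(b)-F(b)|>Mr_n)\lesssim K^{-1/8}+K^2/M.$$
Apply this to $(F',P)\in\mathcal N_A$, marking the corresponding quantities by primes. We have $\gamma'\ge\gamma/4$, $1-F'(b)\ge(1-F(b))/4$ and $H'\le16H$. The last bound gives $Q'(u)\le Q(u/16)$ a.e. Hence $s_n'\le16s_n$, and by (2.1),
$$\int_{u_n}^1wQ'^2\le16\Big\{\ell_nu_nQ^2(u_n/16)+\int_{u_n}^1wQ^2\Big\}.$$
Since $u_nQ(u_n/16)\le16s_n$, we obtain $r_n'\lesssim r_n$. This proves (3.1).

The lower bound (3.2) follows from the next lemma, since any test between its two laws has error probabilities that sum to at least $1/2$.

**Lemma 4.4.** *There is $c>0$ such that, for all large $n$, there are $(F,P_0)$ and $(F',P_1)$ in $\mathcal N_2$ with the following properties:*

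- *$F'(b)-F(b)\ge2cr_n$;*
- *$dF'/dF$ is constant on $(b,\infty)$;*
- *the laws of the first $n$ pairs under $P_0$ and $P_1$ are at total variation distance at most $1/2$.*

*Proof.* Constants here may depend on $F$, $G$ and $b$. Put $v=F^*(b)\in(0,1)$ and $\theta^2=(1-v)/3$. Assume $u_n\le v/4$, and define
$$V_n=\int_{u_n}^vwQ^2,\qquad \zeta(u)=\theta I(u\le u_n/2)+\frac{\theta\,w(u)Q(u)}{\sqrt{nV_n}}\,I(2u_n<u\le v).$$
For $2u_n<u\le v$, monotonicity gives $V_n\ge uw(u)Q^2(u)/2$. Together with (2.1), this shows that $0\le\zeta\le\theta$. Also by (2.1),
$$n\int\zeta^2/w\le\tfrac32\theta^2,\qquad \int\zeta^2\le\tfrac32\theta^2u_n. \tag{4.13}$$

Take the sequence $U_i$ of Lemma A.4 with $B=1$. Use the perturbation $0$ under $P_0$ and the perturbation $\zeta$ under $P_1$. Put $X_i=F^{*-1}(U_i)$. Given all the $U_i$, draw the $T_i$ independently from $G$ conditioned on $[0,X_i]$.

Under $P_0$ the marginal law is $H$. Under $P_1$ it is the truncation law of $(F',G)$, where $dF'/dF$ is proportional to $\rho(F^*)$ and $\rho$ is the density in Lemma A.4. Let
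$$\rho_\infty=\exp\Big\{-\int_0^v\frac{\zeta(u)}{1-u}\,du\Big\}.$$
Then $\rho=\rho_\infty$ on $(v,1)$, and $(1+\zeta)\rho_\infty\le\rho\le2$. By (4.13), $\rho_\infty\to1$. Hence both pairs belong to $\mathcal N_2$ for large $n$.

The sample is a function of auxiliary independent variables and of the Poisson points that cover one of the times $1,\dots,n$. The Hellinger affinity of the two laws of these points is $e^{-D/2}$, where
$$D=\int_0^v(\sqrt{1+\zeta}-1)^2\,\frac{n+w-1}{w\,(1-u)}\,du\le\frac{3\theta^2}{4(1-v)}=\frac14 .$$
The total variation distance is thus at most $(1-e^{-D})^{1/2}\le1/2$.

The bounds on $\rho$ give
$$\frac{F'(b)}{1-F'(b)}\ge\frac{F(b)+\gamma\int\zeta Q}{1-F(b)},\qquad\gamma\int\zeta Q\le1.$$
So it remains to show that $\int\zeta Q\gtrsim r_n$.

The first part of $\zeta$ contributes at least $\theta s_n/2$. Next, $\int_{u_n}^{2u_n}wQ^2\le ns_n^2$. Hence either $V_n\le2ns_n^2$, or the second part contributes at least $(\theta/2)\sqrt{V_n/n}$. In both cases $\int\zeta Q\gtrsim s_n+\sqrt{V_n/n}$. Finally, $\int_v^1wQ^2\le w(v)Q^2(v)\le2V_n/v$. □

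**Proof of Theorem 3.2.** Suppose that (B1) holds. Uniformly over $\mathcal N_A$, the probability that some $X_i\le y$ is at most $16nH\{G(x)\le2Ku_n\}$, which tends to zero. If there is no such $X_i$ and $\Omega_n$ occurs, then $F_n=\tilde F_n$ on $[0,b]$ by (4.7). Letting $K\to\infty$ gives
$$\sup_{\mathcal N_A}P\big(F_n(b)\ne\tilde F_n(b)\big)\to0. \tag{4.14}$$
Thus (a) implies (c). Since $r_n\to0$, $F_n$ is monotone and $F$ is continuous, (c) implies (b).

Now suppose that (B1) fails. Then there are $K>0$, $c\in(0,1]$ and integers $n_j\uparrow\infty$ such that the points $y_j=F^{*-1}(c/n_j)$ satisfy $G(y_j)\le Ku_{n_j}$. These points decrease to $a_F$, so $G(a_F)=0$. Passing to a subsequence, assume that
$$G(y_1)/\gamma\le\tfrac14,\qquad G(y_{j+1})/\gamma\le c/(2n_j).$$
Define the disjoint sets
$$D_j=\{(x,t):y_{j+1}<t\le y_j<x\},\qquad j\ge1,$$
and let $D_0$ be the complement of their union. Put $\pi_j=H(\bigcup_{i\ge j}D_i)$, so that $\pi_j\le G(y_j)/\gamma$. Up to an $H$-null set,
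$$\{t\le y_j<x\}\subset\bigcup_{i\ge j}D_i. \tag{4.15}$$

Take $U_i$ from Lemma A.4 with $\zeta=0$ and $B=\max(1,2K/\gamma)$. Give time $i$ the label $j\ge1$ if $\pi_{j+1}<U_i\le\pi_j$, and the label $0$ if $U_i>\pi_1$. Given all the $U_i$, draw the pairs independently, using the law $H(\cdot\mid D_j)$ at each time with label $j$. This sequence belongs to $\mathcal M_{2B}(F,G)$, and almost surely its lifetimes have no ties.

For $u\le\pi_j$ we have $u/B\le u_{n_j}/2$, so the run length $w(u/B)$ is at least $\ell_{n_j}$. By Lemma A.4, the event $E_j=\{U_i>\pi_j\text{ for all }i\le n_j\}$ satisfies
$$P(E_j)\ge\exp\{-\tfrac43\pi_j(1/u_{n_j}+1)\}\ge e^{-3K/\gamma}.$$

The set $\{x\le y_j\}$ does not meet $D_1,\dots,D_j$. Therefore
$$H(\{x\le y_j\}\cap D_0)\ge c/n_j-\pi_{j+1}\ge c/(2n_j).$$
By the ergodic theorem, with probability tending to one, at least half of the first $n_j$ labels are $0$. Hence, with probability at least
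$$(e^{-3K/\gamma}-o(1))(1-e^{-c/4}),$$
the event $E_j$ occurs and the sample of size $n_j$ contains a lifetime $X_i\le y_j$.

On this event, (4.15) shows that no pair in the sample has $T_i\le y_j<X_i$. The largest lifetime not exceeding $y_j$ is then alone in its risk set. Thus $F_{n_j}(y_j)=1$, and (b) fails.

Finally, suppose that $F$ has a density $f$. Given a label $j\ge1$, the lifetime has density at most $f/(1-F(y_1))$. Given the label $0$, it has density at most $4f/(3\gamma)$. Conditional independence proves the last assertion. □

**Proof of Theorem 3.3.** If (B2) fails, then $nr_n^2\ge\int_{u_n}^1wQ^2\to\infty$, and (3.2) applies.

Assume (B2). For large $n$, on the set $\{G\le Ku_n\}$ we have $F^*\le GF/\gamma\le u_n/2$, and hence $w(F^*)\ge\ell_n$. Therefore
$$n\int I(G\le Ku_n)\,G\,dF\le K^2u_n\int\frac{w(F^*)}G\,dF\to0,$$
which is (B1). By (4.14) it suffices to treat $\tilde F_n$.

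By (2.1) and the Cauchy–Schwarz inequality,
$$s_n\le2\int_0^{u_n/2}Q\le\Big(\frac2n\int_0^{u_n/2}wQ^2\Big)^{1/2}=o(n^{-1/2}).$$
In particular $r_n=O(n^{-1/2})$. For fixed $K$, the bounds (4.8) and (4.12) are thus $o(n^{-1/2})$.

The bound (4.11) is also $o(n^{-1/2})$. Indeed, the range $x<x_n$ contributes at most $s_n$. On the remaining range, (4.4) bounds $\sqrt n\,\eta$ by a fixed $F$-integrable function, while $\eta^{1/2}$ is bounded and tends to zero pointwise by (4.3).

By (4.10), Lemma 4.2 and Markov's inequality,
$$P\big(\Omega_n,\ |R|>2K^{-1/32}r_n\big)\lesssim K^{-1/32}. \tag{4.16}$$

The linear term in (4.9) equals $(H_n-H)\psi^{(n)}$, where
$$\psi^{(n)}(x,t)=\sum_j\frac{I(x\in\Delta_j)}{c_j}-\sum_j\int_{\Delta_j}\frac{\varphi_j(x,t)}{c_j^2}\,dF^*(z).$$
Both $|\psi^{(n)}|$ and $|\psi_b|$ are bounded by a constant times
$$\Psi(x,t)=\frac1{G(x)}+\int_0^b\frac{I(G(t)\le2G(z))}{G(z)}\,dF(z).$$
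Let $\|\cdot\|_w$ be the norm defined in the Appendix. Splitting at $F^*(z)$ as in Lemma 4.1, we find
$$\Big\|\frac{I(G(t)\le2G(z))}{G(z)}\Big\|_w^2\le\int_0^1wQ^2+\frac{2w(F^*(z))}{\gamma G(z)}.$$
Minkowski's inequality and (B2) give $\|\Psi\|_w<\infty$.

For $H$-a.e. $(x,t)$, we have $\Psi(x,t)<\infty$, and $G(z)\ne G(t)$ and $F(z)\ne F(x)$ for $F$-a.e. $z$. The $F$- and $G$-masses of the cell $\Delta_j$ containing such a $z$ tend to zero. For that cell, $c_j\to C(z)$, and eventually $\varphi_j(x,t)=I(t\le z<x)$. Dominated convergence gives $\psi^{(n)}\to\psi_b$ $H$-a.e., and then $\|\psi^{(n)}-\psi_b\|_w\to0$.

Note that $H\psi_b=0$. By Lemma A.1, for both choices of $(p_j,q_j)$,
$$(H_n-H)\psi^{(n)}=H_n\psi_b+o_P(n^{-1/2}).$$
Let $n\to\infty$ and then $K\to\infty$ in (4.9) and (4.16). We obtain
$$\tilde\Lambda_n(b)-\Lambda(b)=H_n\psi_b+o_P(n^{-1/2}).$$
The theorem follows from Lemma A.2, (4.12) and the delta method. □

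**Proof of Theorem 3.4.** In this proof, $(X_i,T_i)$ denote the pairs before truncation. Put $n=\gamma N$, which need not be an integer, and
$$H_nh=n^{-1}\sum_{i\le N}I(T_i\le X_i)\,h(X_i,T_i).$$
Define $F_n^*$, $G_n^*$ and $C_n$ from $H_n$. Then $EH_nh=Hh$, and $nC_n$ is still the size of the risk set. Take $w\equiv1$, $\ell_n=1$ and $u_n=1/n$. With these choices, $\tilde F_n=F^{(N)}$ and (B2) is (1.1).

Let $\bar h(x)=\int I(t\le x)h(x,t)\,G(dt)$. Let $w_X$ be the function $w$ formed from the mixing coefficients of the lifetimes; it is integrable. Conditioning on the lifetimes and applying Lemma A.1 gives
$$n\operatorname{Var}(H_nh)\lesssim Hh^2+\int_0^1w_XQ_{\bar h}^2, \tag{4.17}$$
where $Q_{\bar h}$ is taken under $F$. Constants may now depend on $\int w_X$.

Suppose that $|h|\le1/G(x)$, so that $|\bar h|\le1$. The part of $h$ on $\{x<x_n\}$ has $L_1(H)$ norm at most $s_n$. Apply (4.17) to the other part. Since $n^{-1/2}\lesssim r_n$, we obtain (4.1).

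Suppose that $|h|\le I(G(t)\le g)$. Then $|\bar h|\le g$, so $\operatorname{Var}(H_nh)\lesssim g/n\le e_n^2(g/\gamma)$. This is (4.2).

Lemmas 4.2 and 4.3 use the sample only through $EH_n=H$, (4.1) and (4.2). They therefore remain valid, and consistency follows.

Now assume (1.1). Then $H\Psi^2<\infty$ and $\bar\Psi\le3$. By (4.17) and dominated convergence, $n\operatorname{Var}(H_nh)$ tends to zero, uniformly in $n$, along any sequence of functions $h$ that is dominated by a multiple of $\Psi$ and tends to zero a.e.

Applied to $\psi^{(n)}-\psi_b$, this replaces the use of Lemma A.1 in the proof of Theorem 3.3 and gives the same linear expansion. Applied to $\psi_bI(|\psi_b|>M)$ as $M\to\infty$, it reduces the central limit theorem to the case of bounded functions. That case follows from Lemma A.2, because the pairs have the same mixing coefficients as the lifetimes. □

**Proof of Corollary 3.1.** (i) The expression in (B1) is at most $K\ell_n\int I(G\le Ku_n)\,dF$. This tends to zero if $\ell_n$ is bounded, as happens when some $\alpha_k=0$.

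Otherwise $\ell_n\to\infty$. Choose $n_j\uparrow\infty$ such that $\ell_{n_j}\ge2^j$ and $u_{n_j}<1$ decreases strictly to zero. Let $\Gamma$ be continuous and nondecreasing, with $\Gamma(0)=0$, $\Gamma(1)=1$, $0<\Gamma<1$ on $(0,1)$, and
$$\Gamma=u_{n_j}\quad\text{on }[3\cdot2^{-j-2},2^{-j}],\qquad j\ge1.$$
For $G=\Gamma\circ F$, $K=1$ and $n=n_j$, the expression in (B1) is at least $\ell_{n_j}2^{-j-2}\ge1/4$.

(ii) Here $w(u)\asymp u^{-1/\nu}$ and $u_n\asymp n^{-\nu/(1+\nu)}$. Near $a_F$ we have $F^*\asymp G^{1+\kappa}$, so $Q(u)\asymp u^{-1/(1+\kappa)}$.

Thus (B1) means $nu_n^{1+\kappa}\to0$, that is, $\nu\kappa>1$. Condition (B2) means $1/\nu+2/(1+\kappa)<1$, that is, $(\nu-1)(\kappa-1)>2$. Evaluating the integrals in $r_n$ gives the stated rates. □

**Proof of Corollary 3.2.** (i) The empirical wavelet coefficients in Ref. 1 are integrals over $[a,b]$ with respect to $dF_n$. They all vanish if $F_n(x)=1$ for some $x<a$. By Theorem 3.2, the integrated squared error then equals $\int_a^bf^2>0$ with probability bounded away from zero along a subsequence.

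(ii) Apply Lemma 4.4 at the point $a$. On $[a,b]$ the density of $F'$ equals $f\cdot(1-F'(a))/(1-F(a))$ a.e. Its $L_2[a,b]$ distance from $f$ is therefore at least a constant times $r_n$. □

## Appendix

For a random variable $\xi$, let $Q_\xi$ be the nonincreasing rearrangement of $|\xi|$ on $(0,1)$. For a function $h$ under $H$, put
$$\|h\|_w^2=\int_0^1wQ_h^2=\sum_{k\ge0}\int_0^{\alpha_k}Q_h^2 .$$
Each term of the sum is the supremum of $H(\chi h^2)$ over functions $0\le\chi\le1$ with $H\chi\le\alpha_k$. Thus $\|\cdot\|_w$ is a supremum of weighted $L_2$ norms and satisfies Minkowski's inequality. If $h_n\to0$ a.e. and $|h_n|\le h$ with $\|h\|_w<\infty$, then $\|h_n\|_w\to0$, by dominated convergence applied to $Q_{h_n}$.

**Lemma A.1 (Ref. 9).** *If the $\sigma$-fields generated by $\xi$ and $\xi'$ have mixing coefficient $\alpha$, then*
$$|\operatorname{Cov}(\xi,\xi')|\le2\int_0^{2\alpha}Q_\xi Q_{\xi'}.$$
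*In particular, $n\operatorname{Var}(H_nh)\lesssim\|h\|_w^2$ on $\mathcal M_A(F,G)$.*

**Lemma A.2 (Ref. 4).** *Let $\xi_i$ be stationary, centred and $\alpha$-mixing, with $E\xi_1^2<\infty$ and $\sum_{k\ge1}\int_0^{\alpha(k)}Q_{\xi_1}^2<\infty$. Then $\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(\xi_1,\xi_{1+|k|})$ converges absolutely, and $n^{-1/2}\sum_{i\le n}\xi_i\to_dN(0,\sigma^2)$.*

The next bound is of the type developed in Ref. 10. We include a proof of the form that we need.

**Lemma A.3.** *On $\mathcal M_A(F,G)$, with a constant depending only on $A$,*
$$E|(H_n-H)h|\lesssim\int_0^{u_n}Q_h+\Big(\frac1n\int_{u_n}^1wQ_h^2\Big)^{1/2}.$$

*Proof.* Let $h'$ be $h$ clipped at $\pm M$, where $M=Q_h(u_n)$. Both $H|h-h'|$ and $u_nM$ are at most $\int_0^{u_n}Q_h$. So it suffices to treat $\xi_i=h'(X_i,T_i)-Hh'$.

Write $\ell=\ell_n$. Let $\mathcal F_j$ be generated by the first $j$ pairs, and let it be trivial for $j\le0$. Put $m_i=E(\xi_i\mid\mathcal F_{i-\ell})$ and $\xi_i'=\xi_i-m_i$. By Lemma A.1,
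$$E|m_i|=\operatorname{Cov}(h'(X_i,T_i),\operatorname{sgn}m_i)\le4M\alpha(\ell)\le4Au_nM.$$
For $k\ge\ell$ we have $E\xi_i'\xi_{i+k}'=0$. For $0\le k<\ell$,
$$|E\xi_i'\xi_{i+k}'|=|E\xi_i\xi_{i+k}-E\xi_im_{i+k}|\lesssim\int_0^{\alpha_k}Q_{h'}^2+u_nM^2 .$$
Summing these bounds gives
$$E\Big(\frac1n\sum_{i\le n}\xi_i'\Big)^2\lesssim\frac1n\int_0^1(w\wedge\ell)Q_{h'}^2+u_n^2M^2\le2u_n^2M^2+\frac1n\int_{u_n}^1wQ_h^2 .$$
The assertion follows. □

**Lemma A.4.** *Let $B\ge1$, let $\zeta:(0,1)\to[0,1]$ be measurable, and put $m(u)=w(u/B)$. Take a Poisson process on $\mathbb Z\times(0,1)$ whose intensity on each fibre is*
$$\frac{1+\zeta(u)}{m(u)(1-u)}\,du.$$
*Say that a point $(s,u)$ covers the times $s,\dots,s+m(u)-1$. Let $U_i$ be the smallest mark $u$ of a point covering $i$.*

*(i) The sequence $U_i$ is stationary, with marginal density*
$$\rho(u)=(1+\zeta(u))\exp\Big\{-\int_0^u\frac{\zeta(v)}{1-v}\,dv\Big\}.$$

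*(ii) The marks of the points covering at least one of $1,\dots,n$ form a Poisson process with intensity*
$$\frac{(n+m(u)-1)(1+\zeta(u))}{m(u)(1-u)}\,du.$$

*(iii) If $V_i$ are i.i.d. and independent of the Poisson process, every sequence of the form $\Phi(U_i,V_i)$ has $\alpha(k)\le2B\alpha_k$.*

*Proof.* For a mark $u$, exactly $n+m(u)-1$ starting times give a point that covers one of $1,\dots,n$. This proves (ii). The case $n=1$ gives
$$P(U_1>v)=\exp\Big\{-\int_0^v\frac{1+\zeta(u)}{1-u}\,du\Big\},$$
which proves (i).

For (iii) we may assume $B\alpha_k<1$. For $i\ge k$, define $U_i'$ in the same way as $U_i$, but using only the points with $s\ge1$. These variables are independent of $(U_i)_{i\le0}$. They agree with $U_i$ for all $i\ge k$ unless a point with $s\le0$ covers $k$.

Such a point also covers $0$ and has $m(u)>k$, so its mark satisfies $u<B\alpha_k$. Since $\zeta\le1$, the probability that such a point exists is at most $1-(1-B\alpha_k)^2\le2B\alpha_k$. This probability bounds the covariance of the indicators of any event before time $0$ and any event after time $k$. □
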